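# Limits of spectral perturbation stability for Gaussian kernels on low-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Liao proposed to prefer kernels for which deleting one example hardly moves the eigenvalues of the kernel matrix. We study how small the largest such movement $\beta(S)$ can be for Gaussian kernels. A designed set of $m$ points on a line attains $O(1/m)$, but random samples cannot. For every distribution on a set of intrinsic dimension $d\in\{1,2,3\}$ and every bandwidth, the mean of $\beta(S)$ is at least $m^{-1/3}$, $m^{-1/2}$ and $m^{-3/4}$, respectively, up to logarithmic factors. The first two exponents are optimal, as an interval and a flat torus show. If some ball of radius one bandwidth contains at least $C\ln m$ examples in expectation, then typical samples satisfy $\beta(S)\ge c(m\ln m)^{-d/4}$, and this exponent is optimal for $d=1,2$. For uniform inputs on an interval, a bandwidth that minimizes the mean stability makes regularized least squares asymptotically no better than the zero predictor, provided the regularization is at least inverse polynomial. Optimality for $d=3$ is left open.

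**Keywords** kernel selection, spectral perturbation stability, Gaussian kernel, lower bound, eigenvector localization

## 1 Introduction

A kernel method is only as good as its kernel, and stability is one of the principles proposed for choosing it. Bousquet and Elisseeff [1] show that an algorithm generalizes if its loss changes little when one example is deleted. Their bound has since been sharpened to its optimal form [2,3]. Liu and Liao [4] transfer the idea from the algorithm to the kernel matrix. They measure how far the eigenvalues move under a deletion, and recommend kernels for which this quantity and the training error are both small.

Much is known about upper bounds on the fluctuations of kernel spectra. Braun [5], Reyhani et al. [6], and Stankewitz and Wahl [7] prove concentration and perturbation bounds, and Modell [8] proves delocalization results for eigenvectors. In the other direction, the physics of disordered systems predicts that weak noise localizes extreme eigenvectors below dimension four. Confinement to a box of side $L$ costs order $L^{-2}$, while the noise averaged over the box has order $L^{-d/2}$; this is a comparison of Imry–Ma type [9]. Rigorous results on edge localization and eigenvalue fluctuations, such as those of Dumaz and Labbé [10] and Biskup et al. [11], concern random operators with a homogeneous or continuous profile.

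These results do not say how much stability kernel selection can achieve. That requires a lower bound valid for all bandwidths and all input distributions, including atomic ones and ones that depend on the sample size $m$. To our knowledge, the best such bound available is the value $1/m$ given by the trace. For Gaussian kernels and data of dimension $d\le3$, we improve it by a power of $m$, and we find the optimal power for $d=1,2$. The main step shows, with no regularity assumption on the distribution, that distant regions rarely tie for the top eigenvalue unless a single new example can already move that eigenvalue substantially. The matching examples control all eigenvalues and all deletions at once.

Section 2 fixes notation, and Section 3 states the lower bounds. Section 4 gives the matching examples, Section 5 draws the consequences for kernel selection, and Section 6 concludes. The lower bounds are proved in the appendices.

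## 2 Preliminaries

Let $K(x,x')=\exp(-\tau|x-x'|^2)$ on $\mathbb R^D$, with bandwidth $\tau^{-1/2}$. The inputs $S=(x_1,\dots,x_m)$ are drawn independently from a distribution $P$ on $\mathcal X\subset\mathbb R^D$. Both $P$ and $\tau$ may depend on $m$.

We call $\mathcal X$ *$d$-dimensional* if, for all $0<r\le R$, its intersection with any ball of radius $R$ is covered by $C_{\mathcal X}(R/r)^d$ balls of radius $r$. Subsets of $\mathbb R^d$ and compact smooth $d$-dimensional submanifolds qualify. The positive constants $c,C$ depend only on $D$ and $C_{\mathcal X}$ and may change from line to line. We assume that $m$ exceeds such a constant, and write $\ell=\ln m$.

Let $\phi_x=K(x,\cdot)$, a unit vector of the reproducing kernel Hilbert space. The operator $A=\sum_i\phi_{x_i}\otimes\phi_{x_i}$ has the same nonzero eigenvalues as the kernel matrix $\boldsymbol K$. We denote them by $\sigma_1(S)\ge\sigma_2(S)\ge\cdots$, padded with zeros. Put

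$$\nu=mP,\qquad n=\|\mathbb EA\|=\sup_{\|g\|=1}\int g^2\,d\nu .$$

Up to constants, $n$ is the largest expected number of examples in a ball of radius one bandwidth.

We use two published matrix inequalities. For fixed Hermitian $N\times N$ matrices $X_i$ and independent uniform signs $\epsilon_i$, [12, Theorem 4.1] gives

$$\mathbb P\Big(\Big\|\sum_i\epsilon_iX_i\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\|\sum_iX_i^2\|}\Big).\tag{1}$$

The Golden–Thompson inequality [13] states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for Hermitian $X,Y$. The next lemma is standard and follows Rudelson's argument [14].

**Lemma 1.** Let $X_i$ be at most $m$ independent positive semidefinite operators on a separable Hilbert space, each of rank at most $m$ and norm at most $\Gamma$. If $\|\sum_i\mathbb EX_i\|\le\mu$, then

$$Y:=\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\le C\big(\sqrt{\Gamma\mu\ell}+\Gamma\ell\big),$$

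both in expectation and with probability at least $1-m^{-10}$.

*Proof.* Let $p=10\ell$. Symmetrization bounds $\|Y\|_{L^p}$ by twice the $L^p$ norm of $\|\sum_i\epsilon_iX_i\|$. Given the $X_i$, they act on a space of dimension at most $m^2$, and $\|\sum_iX_i^2\|\le\Gamma(\mu+Y)$. Integrating (1) gives $\|Y\|_{L^p}\le C\sqrt{\Gamma\ell(\mu+\|Y\|_{L^p})}$. Solve for $\|Y\|_{L^p}$ and apply Markov's inequality to $Y^p$. ∎

## 3 Lower bounds

We first specify the quantity to be bounded and then state the two main theorems.

### 3.1 Spectral perturbation stability of a sample

Let $S^i$ be $S$ without $x_i$. Interlacing and the trace give

$$\sigma_j(S)\ge\sigma_j(S^i)\ge\sigma_{j+1}(S),\qquad\sum_j\big(\sigma_j(S)-\sigma_j(S^i)\big)=1.\tag{2}$$

**Definition 1.** The spectral perturbation stability of the sample $S$ is
$$\beta(S)=\max_{i,j}\big(\sigma_j(S)-\sigma_j(S^i)\big).$$

The definition in [4] takes the supremum of $\beta(S)$ over all samples, and the criterion in [4, Eq. (2)] replaces the maximum over $i,j$ by an average. Neither distinguishes between Gaussian kernels. The supremum is $1$, attained when all points coincide, and the average is $1/m$ by (2). The intermediate quantity $\beta(S)\in[1/m,1]$ does depend on the kernel. The first-order surrogate computed in [4, Section 4.2] is a different statistic, which we do not study.

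Designed samples nearly attain $1/m$. For even $m$, place $m/2$ pairs far apart on a line, with within-pair kernel values $1/m,3/m,\dots,(m-1)/m$. As the pairs move apart, the eigenvalues approach the odd multiples of $1/m$ in $(0,2)$. Interlacing then gives $\beta(S)\le3/m$. Any larger order of lower bound must therefore use randomness.

### 3.2 Lower bounds for random samples

In both theorems, $P$ is an arbitrary distribution on a $d$-dimensional set, with $d\in\{1,2,3\}$.

**Theorem 1.** Let $0<\varepsilon<1$ and suppose that $n\ge\ell/\varepsilon^2$. With probability at least $1-C\varepsilon$,

$$\beta(S)\ \ge\ c\max\Big\{\frac nm,\ \varepsilon\Big(\frac{\varepsilon^6}{n\ell}\Big)^{d/(4-d)}\Big\}\ \ge\ c\,\varepsilon^5(m\ell)^{-d/4}.$$

*Proof.* See Appendix A.

The first term reflects that a wide kernel has few significant eigenvalues to share the total shift in (2). Narrowing the kernel helps only until $n\approx m^{1-d/4}$. Beyond that point the top eigenfunction concentrates on a small region, and the second term takes over.

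For very narrow kernels, the sample splits into small clusters and the exponent in dimension one changes.

**Theorem 2.** For every $\tau>0$,

$$\mathbb E\beta(S)\ \ge\ \ell^{-C}\,m^{-\max\{1/3,\ d/4\}}.$$

*Proof.* See Appendix B.

## 4 Matching examples

We now show that both theorems have the right exponents for $d=1,2$.

### 4.1 The circle and the flat torus

**Theorem 3.** Let $d\in\{1,2\}$, let $P$ be uniform on the product of $d$ unit circles in $\mathbb R^{2d}$, and let $1\le\tau\le m^{2/d}$. Then $n\asymp m\tau^{-d/2}$, and with probability at least $1-m^{-8}$,

$$\beta(S)\le m^{o(1)}\Big(\frac nm+n^{-d/(4-d)}\Big),$$

where the $o(1)$ is uniform in $\tau$. In particular, $\tau=\sqrt m$ gives $\mathbb E\beta(S)\le m^{-d/4+o(1)}$.

*Proof. Step 1: the population spectrum.* In angular coordinates,
$$K=\sum_{a\in\mathbb Z^d}p_ae^{\mathrm ia\cdot(\theta-\theta')},\qquad p_a=\prod_k p(a_k),$$
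where $p$ has characteristic function $e^{-2\tau(1-\cos\theta)}$. Thus $p$ is the law of the difference of two independent Poisson variables of mean $\tau$. We may use the unit feature vectors $\phi_\theta=(\sqrt{p_a}\,e^{\mathrm ia\cdot\theta})_a$. Then $\bar A:=\mathbb EA=\operatorname{diag}(mp_a)$ and $n=mp_0$.

On $[-\pi,\pi]$ we have $4\theta^2/\pi^2\le2(1-\cos\theta)\le\theta^2$ and $\theta^2-2(1-\cos\theta)\le\theta^4/12$. Fourier inversion gives $p(0)\asymp\tau^{-1/2}$ and $p(k)=(4\pi\tau)^{-1/2}e^{-k^2/4\tau}+O(\tau^{-3/2})$. Hence $p_0\asymp\tau^{-d/2}$, and uniformly in $a$,

$$r_a:=p_a/p_0=e^{-|a|^2/4\tau}+O(1/\tau),\qquad0\le r_a\le1.$$

We claim that there is a factor $1\le H=m^{o(1)}$ such that

$$\sum_{a:\ r\le r_a\le r+\delta}p_a\le H\delta^{d/2}\qquad(0\le r\le1,\ \ 1/\tau\le\delta\le1).\tag{3}$$

By Chernoff's bound, the terms with $|a|>\sqrt\tau\,\ell^2$ total at most $m^{-10}\le\delta^{d/2}$, so we discard them. For each remaining term, $e^{-|a|^2/4\tau}$ is within $C_0\delta$ of $r$, for a constant $C_0$.

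If $r\le2C_0\delta$, there are at most $C\tau^{d/2}\ell^4$ terms, each at most $C\delta\tau^{-d/2}$. This suffices because $\delta\le\delta^{d/2}$.

If $r>2C_0\delta$, then $|a|^2$ lies in an interval of length $w=C\tau\delta/r\ge1$. There are at most $m^{o(1)}w^{d/2}$ such $a$. This is immediate for $d=1$. For $d=2$ it holds because an integer at most $m^2$ has at most $m^{o(1)}$ representations as a sum of two squares [15]. Each term is at most $Cr\tau^{-d/2}$, so the sum is at most $m^{o(1)}\delta^{d/2}r^{1-d/2}$. This proves (3).

*Step 2: the sample spectrum.* Put
$$\delta=\max\{1/\tau,\ (H\ell^3/n)^{2/(4-d)}\},\qquad\eta=n\delta.$$
If $\delta>1$, then $n\le m^{o(1)}$ and the theorem follows from $\beta\le1$. So assume $\delta\le1$, which implies $\eta\ge1$.

For $\xi\in[0,m]$, let $z=\xi+\mathrm i\eta$ and $W=|\bar A-z|^{-1/2}$. Splitting $[0,1]$ into intervals of length $\delta$ and using (3),

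$$\Gamma:=\|W\phi_\theta\|^2=\sum_a\frac{p_a}{|nr_a-z|}\le\frac{C\ell H\delta^{d/2}}\eta .$$

Also $\|W\bar AW\|\le1/\delta$, and $\Gamma\ell/\delta\le C/\ell$ by the choice of $\delta$. Lemma 1 gives $\|W(A-\bar A)W\|\le1/2$ with probability at least $1-m^{-10}$. Since $W(\bar A-z)W$ is unitary, $W(A-z)W$ then has an inverse of norm at most $2$. Therefore

$$|\langle\phi_\theta,(A-z)^{-1}\phi_\theta\rangle|\le2\Gamma\quad\text{for every }\theta .$$

Take a union bound over $\xi\in\eta\mathbb Z\cap[0,m]$, and take imaginary parts. Let $e_l$ be orthonormal eigenvectors of $A$. With probability at least $1-m^{-8}$, for every $\theta$ and every interval $I$ of length $\eta$,

$$\sum_{\sigma_l\in I}|\langle\phi_\theta,e_l\rangle|^2\le\omega:=C\ell H\delta^{d/2}.$$

Note that $\omega/\eta\le C/\ell^2$.

*Step 3: deletion.* Fix $i$ and $j$, and let $\phi$ be the feature vector of $x_i$. Grouping the eigenvalues into intervals of length $\eta$,

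$$\sum_{l\le j}\frac{|\langle\phi,e_l\rangle|^2}{\sigma_l-\sigma_j+2\omega}\le\frac12+\frac\omega\eta\sum_{t=1}^m\frac1t\le1 .$$

By Cauchy–Schwarz, every unit $v\in\operatorname{span}(e_1,\dots,e_j)$ satisfies $|\langle\phi,v\rangle|^2\le\langle v,Av\rangle-\sigma_j+2\omega$. The max–min principle gives $\sigma_j(S^i)\ge\sigma_j(S)-2\omega$. Thus $\beta(S)\le2\omega$, which is the stated bound. ∎

### 4.2 The interval

**Theorem 4.** If $P$ is uniform on $[0,1]$ and $\tau=m^{10/3}$, then $\mathbb E\beta(S)\le C\ell^2m^{-1/3}$.

*Proof.* Rescale so that $\tau=1$ and $P$ is uniform on $[0,\Lambda]$, with $\Lambda=m^{5/3}$. The probability that some point has two others within distance $\ell$ is at most $m^3(2\ell/\Lambda)^2=4\ell^2m^{-1/3}$. Outside this event, $\boldsymbol K$ is within $m^{-10}$ in norm of a direct sum of blocks of size one and two. A pair at distance $t\le\ell$ contributes the eigenvalues $1\pm e^{-t^2}$.

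Split $[0,1]$ into $r=\lceil m^{1/3}/\ell^2\rceil$ equal intervals and fix one. Since $e^{-t^2}$ is $1$-Lipschitz, the set $I$ of $t\in[0,\ell]$ that it maps into this interval has length at least $1/(2r)$.

Call one of the first $\lceil m/2\rceil$ points *free* if it is farther than $\ell$ from the others among them and from $\Lambda$. The expected number of these points that are not free is at most $C\ell m^{1/3}$. So at least $m/4$ are free, except with probability $C\ell m^{-2/3}$. In that case the sets $x_i+I$, for free $x_i$, are disjoint subsets of $[0,\Lambda]$ of total length at least $m/(8r)$. The remaining points all miss them with probability at most $\exp(-m^2/(24r\Lambda))\le e^{-\ell^2/48}$.

Take a union bound over the $r$ intervals. Except with probability $C\ell^2m^{-1/3}$, the spectrum of the block matrix lies in $[0,2]$ and meets each of its $2r$ equal subintervals. Then $\sigma_j(S)-\sigma_{j+1}(S)\le2/r+2m^{-10}$ for all $j$, and (2) finishes the proof. ∎

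## 5 Consequences for kernel selection

Table 1 collects the results.

**Table 1** Lower bounds on $\beta(S)$ and examples attaining them, up to factors $m^{o(1)}$

| $d$ | Typical samples, $n\ge C\ln m$ | Mean, all bandwidths |
|---|---|---|
| 1 | $m^{-1/4}$ (circle) | $m^{-1/3}$ (interval) |
| 2 | $m^{-1/2}$ (flat torus) | $m^{-1/2}$ (flat torus) |
| 3 | $m^{-3/4}$ (sharpness open) | $m^{-3/4}$ (sharpness open) |

Choosing the bandwidth from the data does not escape Theorem 1 when there are few candidates. Suppose there are $N$ candidates, each with $n\ge\ell N^2/\varepsilon^2$. By a union bound, with probability at least $1-C\varepsilon$, all of them have $\beta(S)\ge c(\varepsilon/N)^5(m\ell)^{-d/4}$.

In dimension one, the extra stability in the last column destroys prediction. Let the labels satisfy $|y|\le M$. As in [4], let $f_S(x)=\boldsymbol k_x^{\mathrm T}(\boldsymbol K+m\lambda\boldsymbol I)^{-1}\boldsymbol y$ be the regularized least squares predictor, where $\boldsymbol k_x=(K(x,x_i))_i$. Let $R(S)$ be its risk under squared loss.

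**Corollary 1.** If $d=1$ and $\mathbb E\beta(S)\le m^{-0.3}$, then

$$\mathbb ER(S)\ge\mathbb Ey^2-M^2\big(\ell^Cm^{-1/200}+2e^{-\ell^2}/\lambda\big).$$

*Proof.* See Appendix B.

For uniform inputs on $[0,1]$, Theorem 4 shows that the hypothesis holds, for large $m$, at every bandwidth that minimizes $\mathbb E\beta(S)$ up to a constant factor. If $\lambda\ge m^{-O(1)}$, such a bandwidth is asymptotically no better than predicting zero, whatever the law of the labels.

## 6 Conclusion

For Gaussian kernels on data of dimension at most three, random sampling keeps spectral perturbation stability polynomially above its deterministic optimum, for every distribution and bandwidth. The optimal exponent of the mean is $1/3$ in dimension one and $1/2$ in dimension two.

We have not shown that $3/4$ is optimal in dimension three, and we have not optimized the logarithmic factors. Our two-dimensional example is a surface in $\mathbb R^4$; we have no matching example in the plane.

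## References

1. Bousquet O, Elisseeff A. Stability and generalization. J Mach Learn Res, 2002, 2: 499–526
2. Dewasurendra P. The sharp tail of uniform stability. arXiv:2608.24098, 2026
3. Nguyen-Cung T, Nguyen B T. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026
4. Liu Y, Liao S Z. Kernel selection with spectral perturbation stability of kernel matrix. Sci China Inf Sci, 2014, 57: 112103
5. Braun M L. Accurate error bounds for the eigenvalues of the kernel matrix. J Mach Learn Res, 2006, 7: 2303–2328
6. Reyhani N, Hino H, Vigário R. New probabilistic bounds on eigenvalues and eigenvectors of random kernel matrices. arXiv:1202.3761, 2012
7. Stankewitz B, Wahl M. Higher-order spectral perturbation expansions II: kernel matrices and manifold learning. arXiv:2606.16373, 2026
8. Modell A. Entrywise error bounds for low-rank approximations of kernel matrices. arXiv:2405.14494, 2024
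9. Imry Y, Ma S K. Random-field instability of the ordered state of continuous symmetry. Phys Rev Lett, 1975, 35: 1399–1401
10. Dumaz L, Labbé C. Localization of the continuous Anderson Hamiltonian in 1-D. Probab Theory Relat Fields, 2020, 176: 353–419
11. Biskup M, Fukushima R, König W. Eigenvalue fluctuations for lattice Anderson Hamiltonians. SIAM J Math Anal, 2016, 48: 2674–2700
12. Tropp J A. User-friendly tail bounds for sums of random matrices. Found Comput Math, 2012, 12: 389–434
13. Bhatia R. Matrix Analysis. New York: Springer, 1997. Section IX.3
14. Rudelson M. Random vectors in the isotropic position. J Funct Anal, 1999, 164: 60–72
15. Hardy G H, Wright E M. An Introduction to the Theory of Numbers. 6th ed. Oxford University Press, 2008. Chapter XVIII
16. Cycon H L, Froese R G, Kirsch W, Simon B. Schrödinger Operators. Berlin: Springer, 1987. Section 3.1
17. Mulmuley K, Vazirani U V, Vazirani V V. Matching is as easy as matrix inversion. Combinatorica, 1987, 7: 105–113
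18. Wegner F. Bounds on the density of states in disordered systems. Z Phys B, 1981, 44: 9–15

## Appendix A Proof of Theorem 1

The dimension condition is scale invariant, so in both appendices we take $\tau=1$.

Let $N$ be the largest number of points of a sample in one cube of the unit grid. The submatrix of that cube gives $\sigma_1\ge cN$. Summing over cubes then gives, for every $i$,

$$\sum_jK(x_i,x_j)\big(1+|x_i-x_j|^2\big)\le CN\le C\sigma_1.\tag{4}$$

In particular $\sigma_1\asymp N$. For $x_i$ in the fullest cube,

$$2m\beta(S)\ge\sum_j\big(\sigma_j(S)^2-\sigma_j(S^i)^2\big)=2\sum_jK(x_i,x_j)^2-1\ge c\,\sigma_1(S).\tag{5}$$

Let $T=(x_1,\dots,x_{m-1})$ and $Z=\sigma_1(T)$. Let $v$ be the positive unit top eigenvector of the kernel matrix of $T$. Then $u=Z^{-1/2}\sum_iv_i\phi_{x_i}$ has norm one, and $u(x_i)^2=Zv_i^2$. Define $Z_U$ and $u_U$ in the same way from the points of $T$ in a set $U$, with $Z_U=0$ if there are none.

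Let $J(x)=\sigma_1(T+x)-Z$ be the gain from inserting $x$. Using $u$ and $u_U$ as test functions gives

$$J(x)\ge u(x)^2,\qquad J(x)\ge u_U(x)^2-(Z-Z_U).\tag{6}$$

**Lemma A1.** For every nondecreasing $h\ge0$,
$$\mathbb Eh(\beta(S))\ge\mathbb E\Big[\frac1{Z+1}\int J\,h(J)\,d\nu\Big].$$

*Proof.* Let $\delta_i=\sigma_1(S)-\sigma_1(S^i)$. If $g$ is a unit top eigenfunction for $S$, then $\delta_i\le g(x_i)^2$. Hence $\sum_i\delta_i\le\sigma_1(S)$. Since $\sigma_1(S)\le\sigma_1(S^i)+1$,
$$h(\beta(S))\ge\sum_i\frac{\delta_ih(\delta_i)}{\sigma_1(S^i)+1}.$$
Take expectations and use exchangeability. ∎

For an integer $L\ge1$, a *box* is a set $B=L(z+[-1,1)^D)$ with $z\in\mathbb Z^D$. Let $B^+$ be the union of the $3^D$ boxes meeting $B$. Taking $g=\phi_x$ in the definition of $n$ shows that every unit ball has $\nu$-measure at most $e^2n$. The dimension condition therefore gives a constant $C_1\ge1$ with

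$$\nu(B^+)\le V:=C_1nL^d.$$

Let $B_*$ be a box maximizing $Z_B$, with ties broken in a fixed order. Let $Y_B$ be the maximum of $Z_{B'}$ over boxes $B'$ disjoint from $B$. The next lemma is a matrix form of the IMS localization formula [16].

**Lemma A2.** We have $Z-Z_{B_*}\le CZ/L^2$. If $Z_{B_*}>Y_{B_*}+s$ with $s>0$, then also
$$\sum_{x_i\in T\setminus B_*^+}u(x_i)^2\le\frac{CZ^2}{L^2s}.$$

*Proof.* Let $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise. Put $\chi_B(x)=\prod_{k=1}^D\chi(x^{(k)}/L-z_k)$. Then $\chi_B$ vanishes outside $B$, $\sum_B\chi_B^2=1$, and

$$1-\sum_B\chi_B(x)\chi_B(x')=\frac12\sum_B\big(\chi_B(x)-\chi_B(x')\big)^2\le\frac{C|x-x'|^2}{L^2}.$$

Multiply by $K(x_i,x_j)v_iv_j$ at $(x,x')=(x_i,x_j)$, sum over $i,j$, and use (4). With $w_B=\sum_i\chi_B(x_i)^2v_i^2$, this yields

$$\sum_Bw_B(Z-Z_B)\le CZ/L^2,\qquad\sum_Bw_B=1.$$

All terms are nonnegative, and the first claim follows. For the second, every box containing a point outside $B_*^+$ is disjoint from $B_*$, so it has $Z-Z_B>s$. These boxes have total weight at most $CZ/(L^2s)$, which bounds $\sum_{x_i\notin B_*^+}v_i^2$. ∎

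The key estimate is in the spirit of the isolation lemma [17] and Wegner's estimate [18]. It needs no density for $P$.

**Lemma A3.** Suppose $V\le m/2$, and let $s,a>0$. Except with probability $C(s/a)(\sqrt{V\ell}+\ell)$, at least one of the following holds:

$$\text{(I)}\quad Z_{B_*}>Y_{B_*}+s,\qquad\qquad\text{(II)}\quad\int_{B_*}\min\{u_{B_*}^2,s\}\,d\nu<a.$$

*Proof.* Regard $\Phi_B=\min\{(Z_B-Y_B)_+,2s\}$ as a function of the sample, and put $\Delta_B=\Phi_B(S)-\Phi_B(T)$. If $x_m\in B$, then $Y_B$ is unchanged and $\Delta_B\ge0$. If $x_m\notin B$, then $Z_B$ is unchanged and $\Delta_B\le0$. Thus
$$e_B:=\mathbb E[\mathbf 1\{x_m\in B\}\Delta_B]\ge\max\{0,\mathbb E\Delta_B\}.$$

Let $N_B$ count the points of $S$ in $B$. By exchangeability and the independence of $x_m$ from $T$,

$$\begin{aligned}me_B&=\mathbb E[N_B\Phi_B(S)]-\nu(B)\,\mathbb E\Phi_B(T)\\&=\mathbb E[(N_B-\nu(B))\Phi_B(S)]+\nu(B)\,\mathbb E\Delta_B .\end{aligned}$$

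The last term is at most $me_B/2$. Two disjoint boxes cannot both have $\Phi_B(S)>0$, so at most $3^D$ boxes do. Consequently,

$$m\sum_Be_B\le Cs\,\mathbb E\sup_B|N_B-\nu(B)|\le Cs\big(\sqrt{V\ell}+\ell\big).$$

The second inequality is Lemma 1 for the diagonal operators $\operatorname{diag}(\mathbf 1\{x_i\in B\})_B$.

Suppose that (I) and (II) both fail. Then $0\le Z_{B_*}-Y_{B_*}\le s$. Inserting $x\in B_*$ raises $Z_{B_*}$ by at least $u_{B_*}(x)^2$, so it raises $\Phi_{B_*}$ by at least $\min\{u_{B_*}(x)^2,s\}$. Integrating over $x$ shows that $m\sum_Be_B$ is at least $a$ times the probability that both fail. ∎

*Proof of Theorem 1.* We may assume that $\varepsilon$ is below a small constant. Note that $\varepsilon\ge m^{-1/2}$, since $n\le m$, and that $\varepsilon n\ge1$. Put

$$L=\big\lceil(n\ell/\varepsilon^6)^{1/(4-d)}\big\rceil,\qquad s=\frac n{\varepsilon L^2},\qquad a=\varepsilon n,\qquad b=\varepsilon L^{-d}.$$

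Then $L^{-2}\le\varepsilon$ and $s\ge b$. The latter is immediate for $d\ge2$, and for $d=1$ it follows from $\varepsilon^2L\le2(n\ell)^{1/3}\le n$.

Let $U$ range over $\mathbb R^D$, all boxes $B$, and all sets $B^+$. Apply Lemma 1 to the direct sums $\bigoplus_U\mathbf 1\{x_i\in U\}\phi_{x_i}\otimes\phi_{x_i}$, which have norm one and bounded rank. Replacing $m-1$ by $m$ in the mean costs at most $1$. So, with probability at least $1-m^{-10}$,

$$\Big|\sum_{x_i\in T\cap U}g(x_i)^2-\int_Ug^2d\nu\Big|\le C\varepsilon n\quad\text{for all such }U\text{ and all }\|g\|=1.\tag{7}$$

On this event $|Z-n|\le C\varepsilon n$, and (5) gives $\beta(S)\ge cn/m$.

It remains to prove $\beta(S)\ge cb$. If $V>m/2$, this follows from $n/m\ge cL^{-d}$. Otherwise Lemma A3 applies, with exceptional probability at most
$$C\varepsilon^{-2}\sqrt{n\ell/L^{4-d}}\le C\varepsilon.$$
Assume (7) and one of the two alternatives.

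*Case (I).* Lemma A2 and (7) give $\int_{B_*^+}u^2d\nu\ge(1-C\varepsilon)n$. The part of $B_*^+$ where $u^2<b$ contributes at most $bV=C_1\varepsilon n$. On the rest, $J\ge u^2\ge b$ by (6).

*Case (II).* Let $g=u_{B_*}$. Lemma A2 and (7) give $\int_{B_*}g^2d\nu\ge(1-C\varepsilon)n$. The part of $B_*$ where $g^2\le s$ contributes less than $\varepsilon n$. On the rest, (6) gives $J\ge g^2-C\varepsilon s\ge(1-C\varepsilon)g^2\ge b/2$.

In both cases,
$$\int J\,\mathbf 1\{J\ge b/2\}\,d\nu\ge(1-C\varepsilon)n,\qquad Z+1\le(1+C\varepsilon)n.$$
Lemma A1 with $h=\mathbf 1_{[b/2,\infty)}$ yields $\mathbb P(\beta(S)\ge b/2)\ge1-C\varepsilon$. This proves the first inequality of the theorem. The second follows from $\max\{x,y\}\ge x^{d/4}y^{1-d/4}$ and $1+5d/4\le5$. ∎

## Appendix B Proofs of Theorem 2 and Corollary 1

Fix a constant $\varepsilon_0$ for which Theorem 1 holds with probability at least $1/2$. If $n\ge\ell/\varepsilon_0^2$, then $\mathbb E\beta(S)\ge c(m\ell)^{-d/4}$. We therefore assume $n<\ell/\varepsilon_0^2$ and show that $\mathbb E\beta(S)\ge\ell^{-C}m^{-1/3}$.

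A *cell* is a cube of the grid with side $1/\lceil10\sqrt D\,\ell\rceil$. Cells have diameter at most $1/(10\ell)$, and every box is a union of cells. Put $q_j=\sum_Q\nu(Q)^j$, summing over cells. The power mean inequality with weights $\nu(Q)/m$ shows that

$$(q_j/m)^{1/(j-1)}\ \text{ is nondecreasing in }j\ge2.\tag{8}$$

Two sample points with different indices are *neighbors* if their distance is at most $\ell$. In each row of $\boldsymbol K$, the off-diagonal entries of non-neighbors sum to at most $me^{-\ell^2}\le m^{-10}$. We fix $k=200$ and use two facts for $2\le j\le k+1$.

**(a)** For a union $G$ of cells, the expected number of points in $G$ with at least $j-1$ neighbors in $G$ is at most $\ell^C\sum_{Q\subset G}\nu(Q)^j$.

Indeed, this expectation is at most $\sum\prod_t\nu(Q_t)$, summed over $j$-tuples of cells in $G$ within distance $\ell$ of $Q_1$. Each cell occurs in at most $\ell^C$ tuples, and $\prod_t\nu(Q_t)\le\sum_t\nu(Q_t)^j$.

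**(b)** $\mathbb P(Z\ge j-1/4)\ge c\min\{1,q_j\}$.

Indeed, let $X$ count the $j$-subsets of $T$ that lie in a single cell. Then $\mathbb EX\asymp q_j$. Since $q_r\le q_j^{r/j}$ for $r\ge j$,
$$\mathbb EX^2\le(\mathbb EX)^2+C\sum_{r=j}^{2j-1}q_r\le C(q_j+q_j^2).$$
Thus $\mathbb P(X>0)\ge c\min\{1,q_j\}$. If $X>0$, then $Z\ge je^{-1/(100\ell^2)}\ge j-1/4$.

**Lemma B1.** We have $\mathbb E\beta(S)\ge\ell^{-C}/(1+q_2)$. For $3\le j\le k+1$, we also have $\mathbb E\beta(S)\ge\ell^{-C}\min\{q_j,1/q_j\}$.

*Proof.* For the first claim, let $I$ be the set of points with a neighbor. By (a) and Jensen's inequality, it suffices to show $\beta(S)\ge1/(2|I|+2)$. This is clear if $|I|=m$.

Otherwise, $\boldsymbol K$ is within $m^{-10}$ in norm of the direct sum of its submatrix on $I$ and an identity matrix. In that direct sum, deleting a point outside $I$ replaces an eigenvalue $1$ by $0$. It therefore lowers $\sum_{l\le m}\min\{\sigma_l,1\}$ by $1$. At most $|I|+1$ terms change, since at most that many are below $1$ after the deletion. Hence $\beta(S)\ge1/(|I|+1)-2m^{-10}$, which is enough.

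For the second claim, let $I$ be the set of points with at least $j-1$ neighbors. Row sums give $\sigma_1(S\setminus I)\le j-1+m^{-10}$. Work on the span of the $\phi_{x_i}$, and put
$$\gamma=4\ell,\qquad\rho=e^{\gamma A}/\operatorname{tr}e^{\gamma A},\qquad\pi_i=\phi_{x_i}\otimes\phi_{x_i}.$$
The definition of $\beta$ and the Golden–Thompson inequality give

$$e^{-\gamma\beta(S)}\le\frac{\operatorname{tr}e^{\gamma(A-\pi_i)}}{\operatorname{tr}e^{\gamma A}}\le1-(1-e^{-\gamma})\operatorname{tr}(\rho\pi_i).$$

Hence $\operatorname{tr}(\rho\pi_i)\le2\gamma\beta(S)$. The entropy of $\rho$ equals $\ln\operatorname{tr}e^{\gamma A}-\gamma\operatorname{tr}(\rho A)$ and is at most $\ell$. Therefore

$$\sigma_1(S)-\tfrac14\le\operatorname{tr}(\rho A)\le\sigma_1(S\setminus I)+8\ell\,\beta(S)|I| .$$

On the event in (b), this gives $32\ell\,\beta(S)|I|\ge1$. By Cauchy–Schwarz, $32\ell\,\mathbb E\beta(S)\,\mathbb E|I|\ge c\min\{1,q_j\}^2$. Now apply (a). ∎

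**Lemma B2.** If $q_{k+1}\ge1$, then $\mathbb E\beta(S)\ge m^{-1/4}$.

*Proof.* Call a cell *light* if $\nu(Q)<m^{-2/k}$, and *heavy* otherwise. Light cells satisfy $\sum\nu(Q)^{k+1}\le1/m$. Put
$$L=\lceil m^{8/k}\rceil,\qquad s=\ell^3/L^2,\qquad a=m^{-3/k}.$$
Then $V\le C\ell m^{24/k}\le m/2$. Each of the following holds with probability $1-o(1)$:

- The points of $T$ in light cells have top eigenvalue at most $k+m^{-10}$, by (a) and row sums.
- $Z\le C\ell$, by Lemma 1.
- Alternative (I) or (II) holds, since the exceptional probability in Lemma A3 is at most $C\ell^4m^{-1/k}$.

By (b), with probability at least $c$ all three hold and $Z\ge k+3/4$. We work on this event.

Let $g$ be $u$ or $u_{B_*}$, and let $U$ be a union of cells. We claim that

$$\sum_{x_i\in T\cap U}g(x_i)^2\ge k+\tfrac12\quad\Longrightarrow\quad\int_Ug^2d\nu\ge2a.\tag{9}$$

Under the hypothesis, the points in heavy cells contribute at least $1/3$ to the sum. For $x,x'$ in one cell and any $y$, we have $K(x,y)\le2K(x',y)+e^{-\ell^2}$; consider separately $|x-y|\le\ell$ and $|x-y|>\ell$. Since $g$ is a combination of the $\phi_{x_i}$ with coefficients in $[0,1]$, it follows that $g(x)^2\le8g(x')^2+m^{-10}$. Averaging over $x'$ in a heavy cell $Q\ni x_i$ gives
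$$g(x_i)^2\le8m^{2/k}\int_Qg^2d\nu+m^{-10}.$$
Each cell holds at most $CZ\le C\ell$ points. Summing gives $1/3\le C\ell m^{2/k}\int_Ug^2d\nu+m^{-9}$, which proves (9).

*Case (I).* By Lemma A2, the points outside $B_*^+$ contribute at most $C/\ell$ to $\sum u(x_i)^2$. So (9) applies to $u$ and $B_*^+$. By (6) and Cauchy–Schwarz, $\int J^2d\nu\ge4a^2/V\ge cm^{-30/k}/\ell$.

*Case (II).* By Lemma A2, $Z-Z_{B_*}\le C\ell/L^2\le\min\{s/2,1/4\}$. So (9) applies to $g=u_{B_*}$ and $B_*$. By (II), the part of $B_*$ where $g^2>s$ contributes at least $a$ to the integral. There $J\ge g^2/2$, so $\int J^2d\nu\ge sa/4\ge cm^{-19/k}$.

Lemma A1 with $h(t)=t$ now gives $\mathbb E\beta(S)\ge cm^{-30/k}/\ell^2\ge m^{-1/4}$. ∎

*Proof of Theorem 2.* By Lemma B2, we may assume $q_{k+1}<1$. Let $j$ be the least index in $\{3,\dots,k+1\}$ with $q_j\le m^{1/3}$. If $q_j\ge m^{-1/3}$, the second bound of Lemma B1 finishes the proof.

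This covers every case with $j\ge4$, because then $q_{j-1}>m^{1/3}$, and (8) gives
$$q_j\ge m\,(m^{-2/3})^{(j-1)/(j-2)}\ge1.$$
The remaining case is $q_3<m^{-1/3}$. Here (8) gives $q_2\le\sqrt{mq_3}\le m^{1/3}$, and the first bound of Lemma B1 applies. ∎

*Proof of Corollary 1.* Since $d=1$ and $\mathbb E\beta(S)\le m^{-0.3}$, Theorem 1 forces $n<\ell/\varepsilon_0^2$. Lemma B2 then forces $q_{k+1}<1$, and (8) gives $q_2/m\le m^{-1/k}$.

By the count used for (a), an independent test point $x$ lies within distance $\ell$ of $S$ with probability at most $\ell^Cq_2/m\le\ell^Cm^{-1/200}$. Otherwise,
$$|f_S(x)|\le\frac{\|\boldsymbol k_x\|\,\|\boldsymbol y\|}{m\lambda}\le\frac{Me^{-\ell^2}}\lambda,$$
so $(y-f_S(x))^2\ge y^2-2M^2e^{-\ell^2}/\lambda$. Taking expectations proves the claim. ∎
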